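# Rotary Nyström: Key-Query Compression with Product-of-Residuals Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular decomposition compresses a transformer without training by shrinking the inner dimension of pairs of weight matrices. Its guarantees for the MLP and value-output modules involve the discarded part of a spectrum. For the key-query module with rotary position embedding, its guarantee involves the complete query and key spectra, and can be large even when both have low rank. We show that a rotary head can be replaced by an ordinary rotary head with $O(k)$ pairs, all on the original frequencies, whose error is controlled by the *product of the two spectra beyond rank $k$*. The spectra are those of position-averaged correlation matrices.

For independent query and key tokens, geometrically distributed lags and distinct frequencies, $5k$ pairs give squared error at most $4/k$ times the product of the two spectral tails. For arbitrary calibration sequences of any even length, $97k$ pairs give a bound of the same form, up to an absolute constant and the kurtosis of the tokens. For independent tokens at uniform positions in an even-length context, $194k$ pairs give squared error $O\big(\sum_{i>k}\lambda_i(C_Q)\lambda_i(C_K)\big)$. When query and key weights coincide, this is the Eckart–Young optimum at rank $k$ up to a constant. The last two results may repeat a frequency. No absolute constant depends on the context length, the dimensions or the spacing of the frequencies. We complement these results with lower bounds.

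## 1 Introduction

Large language models are expensive to store and serve, and matrix decomposition is one of the cheapest ways to shrink them after training. MoDeGPT (Lin et al., 2025) divides a transformer layer into three modules and assigns a decomposition to each according to its number of nonlinearities. The value-output module has none and receives the SVD. The MLP has one and receives the Nyström approximation, which selects neurons and refits the remaining matrix. In the key-query module both matrices are followed by rotary position embedding (RoPE; Su et al., 2024). It receives the CR decomposition, which selects coordinates and refits nothing.

This last module is the weak point. When a fraction $\gamma$ of its coordinates is kept, Proposition 2 of Lin et al. bounds the squared error by
$$(1-\gamma)^2\,\operatorname{tr}C_Q\,\operatorname{tr}C_K ,$$
where $C_Q$ and $C_K$ are the query and key correlations. Lin et al. note that this is their only bound involving whole spectra, and they find the module to be the most sensitive per parameter. It also determines the size of the key cache.

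Without RoPE, an SVD settles the problem, and its error is a product of two small quantities: the residual of the queries and the residual of the keys. With RoPE, the optimal low-rank factors mix coordinates that rotate at different speeds, so they cannot be folded into the weights. Does keeping the rotary architecture force us to give up the product of residuals?

We show that it does not, up to constant factors in size and error. Our contributions are as follows.

- **A two-sided Nyström bound.** For independent tokens, geometric lags and distinct frequencies, the squared error of a refitted subset of pairs is at most the product of two Nyström errors, with constant one (Theorem 1).
- **A guarantee on the calibration objective.** For even context lengths and arbitrarily dependent tokens of bounded kurtosis, $O(k)$ pairs give squared error of order $1/k$ times the product of the two tails (Theorem 2). For sub-Gaussian tokens this extends to all attention weights (Corollary 1).
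- **An Eckart–Young bound.** For independent tokens at uniform positions, the product of tails improves to the tail of the products (Theorem 3).
- **Lower bounds.** The rate in Theorem 2 is optimal in the worst case for every common spectrum of $C_Q$ and $C_K$. No such theorem holds in terms of the singular values of the score matrix alone (Propositions 1 and 2).

The work is theoretical, and the constants in Theorems 2 and 3 are too large for present head sizes.

## 2 Background and Related Work

We review earlier work, describe a rotary head in complex notation, and state two classical tools.

### 2.1 Related Works

**Compressing rotary heads.** Like MoDeGPT, RACE (Tenison et al., 2026) selects coordinates, and it shows that the selections compatible with RoPE are those keeping whole rotary pairs. SVD-Attention (Sanyal et al., 2026) truncates the position-free product of the weights as a proxy, and points out that a fully rotary method must account for a family of matrices indexed by relative position. Palu (Chang et al., 2024) and SAKI-RoPE (Zhang, 2026) store low-rank codes and rotate after reconstructing the keys. We know of no published product-of-residuals guarantee whose output is a smaller rotary head.

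**Structured low-rank approximation.** The scores of a rotary head are governed by a block Toeplitz matrix. Infinite Hankel operators have structured approximants that are optimal in operator norm (Adamjan et al., 1971), but these use freely chosen complex exponents. For a scalar positive semidefinite Toeplitz matrix, Kapralov et al. (2023) obtain rank $\tilde O(k\log(1/\delta)/\varepsilon)$, Frobenius factor $1+\varepsilon$, and additive error $\delta$ times the norm of the matrix. Their rank hides logarithms of the matrix size. Kapralov et al. (2025) treat positive semidefinite Hankel matrices. Our setting has matrix entries, no positivity and prescribed frequencies. Our bounds have no additive term or size dependence, but Theorem 3 loses a constant factor in place of $1+\varepsilon$.

**Model reduction.** That two-sided interpolation multiplies errors is familiar for linear systems (Gugercin et al., 2008). The proof of Theorem 1 adapts the all-pass error factorization used there (Wolf et al., 2013) and the generalized Schur algorithm (Kailath and Sayed, 1995). These tools need an infinite geometric window. Our main technical work is the finite window of Theorems 2 and 3.

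### 2.2 Rotary Attention

Let $X$ have rows $x_0,\dots,x_{T-1}\in\mathbb R^d$. We identify each pair of head coordinates with a complex number. A **head with $n$ pairs** is a list of triples $(z_j,a_j,b_j)$, with frequency $|z_j|=1$, query weight $a_j\in\mathbb C^d$ and key weight $b_j\in\mathbb C^d$. Its rotated queries and keys are $z_j^s x_sa_j$ and $z_j^t x_tb_j$. Its logits are
$$f(X)_{st}=\operatorname{Re}\,x_sM(s-t)x_t^\top,\qquad M(\tau)=\sum_{j=1}^n z_j^\tau a_jb_j^* . \tag{1}$$
The usual softmax scale is absorbed in $a_j$. We call $\tau$ the lag.

A compressed head $\hat f$, with function $\hat M$, is **on the original frequencies** if each of its frequencies is one of the $z_j$. Repeats are allowed unless we say otherwise. Such a head needs only an index list into the existing rotary tables, as in MoDeGPT.

### 2.3 Low-Rank Matrix Approximation

For a positive semidefinite matrix $G$ with decreasing eigenvalues $\lambda_i(G)$, and an index set $S$, put
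$$\operatorname{tail}_k(G)=\sum_{i>k}\lambda_i(G),\qquad \mathcal E(G,S)=\operatorname{tr}\big(G-G_{:,S}G_{S,S}^\dagger G_{S,:}\big).$$
If $G$ is the Gram matrix of a family of vectors, the Nyström error $\mathcal E(G,S)$ is their total squared distance from the span of the selected ones.

**I. Column selection** (Deshpande et al., 2006; Guruswami and Sinop, 2012). *For each $k\ge1$ there is a set $S$ with $|S|\le 2k$ and $\mathcal E(G,S)\le2\operatorname{tail}_k(G)$.*

The usual proof covers complex matrices. Sampling $r=2k-1$ indices with probability proportional to $\det G_{S,S}$ gives mean error $(r+1)e_{r+1}/e_r$, where $e_i$ is the $i$th elementary symmetric function of the eigenvalues. Moreover $(r+1-k)e_{r+1}\le e_r\operatorname{tail}_k(G)$. If the rank is below $r$, select a basis.

**II. Maurey sampling** (Pisier, 1981). *Let $\|R_l\|\le\nu_l$ and $\nu=\sum_l\nu_l$. Average $k$ independent copies of the variable that equals $(\nu/\nu_l)R_l$ with probability $\nu_l/\nu$. In a Hilbert space, the mean squared distance of the average from $\sum_lR_l$ is at most $\nu^2/k$. In $L^p$ with $2\le p<\infty$, the mean distance is at most $2\sqrt p\,\nu/\sqrt k$.*

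The second bound follows from symmetrization and Khintchine's inequality.

## 3 Rotary Nyström Decomposition

We first define the reconstruction errors and then give the constructions with their guarantees. Proofs are in Appendix A.

### 3.1 Reconstruction Objectives

Let $X$ have any distribution with finite second moments, for example the uniform distribution on a calibration set. The **calibration error** is
$$V_p(\hat f)=\Big(\frac1{T^2}\sum_{s,t}\mathbb E\,|f(X)_{st}-\hat f(X)_{st}|^p\Big)^{1/p}.$$
Thus $V_2^2$ is the key-query objective of MoDeGPT divided by the number of logits.

A **pooled token** $x$ is a uniformly random row of $X$. Its moment ratio is
$$\kappa_p=\sup_{u\in\mathbb R^d:\ \mathbb E(xu)^2>0}\frac{\big(\mathbb E|xu|^{2p}\big)^{1/p}}{\mathbb E(xu)^2}.$$
So $\kappa_2^2$ is the largest uncentered kurtosis in any direction, and it equals 3 for centered Gaussians.

Let $C_Q,C_K\in\mathbb R^{2n\times2n}$ be the second-moment matrices of the rotated query and key of a pooled token placed at an independent uniform position. When $\mathbb E\,x_s^\top x_s$ does not depend on $s$, these are the correlations of MoDeGPT divided by the number of tokens.

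The **decoupled error** is
$$D(\hat f)=\mathbb E\,\big|\operatorname{Re}\,x\,(M-\hat M)(\tau)\,x'^\top\big|^2,$$
where $x,x'$ are independent pooled tokens and $\tau$ is an independent lag. We use two lag distributions.

- In $D_{\rm unif}$, the lag is $s-t$ for independent uniform positions $s,t$.
- In $D_{\rm geo}$, the lag is causal and geometric: $\Pr(\tau=h)=(1-\rho^2)\rho^{2h}$ for $h\ge0$, with any fixed $0<\rho<1$.

### 3.2 Algorithms

**From two nonlinearities to two Nyström problems.** By (1), the whole rotation can be assigned to either side. If it is assigned to the queries, the key weights enter linearly and can be refitted, and the reverse is also true. We do both, on two groups of pairs, and show that the two errors multiply.

| Result | Objective | Pairs | Bound, up to a constant | Conditions |
|---|---|---|---|---|
| Theorem 1 | $D_{\rm geo}$ | $5k$ | product of tails, divided by $k$ | distinct frequencies |
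| Theorem 2 | $V_2^2$ | $97k$ | $\kappa_2^2$ times product of tails, divided by $k$ | even $T$, repeats allowed |
| Theorem 3 | $D_{\rm unif}$ | $194k$ | tail of the products | even $T$, repeats allowed |

*Table 1: Summary of the guarantees.*

**Geometric lags.** For a pooled token $x$ and an independent geometric lag $\tau$, let $G_Q$ and $G_K$ be the $n\times n$ Gram matrices of the random variables $z_j^\tau xa_j$ and $z_j^{-\tau}xb_j$.

**Theorem 1 (Key-query compression by two Nyström approximations).** *Suppose the frequencies are distinct.*

*(i) For any disjoint sets of pairs $S_Q,S_K$, there is a head that uses exactly the frequencies indexed by $S_Q\cup S_K$, once each, keeps the query weights on $S_Q$ and the key weights on $S_K$, and satisfies*
$$D_{\rm geo}(\hat f)\le\mathcal E(G_Q,S_Q)\,\mathcal E(G_K,S_K).$$

*(ii) For every $k\ge1$, Algorithm 1 keeps at most $5k$ of the original pairs, and*
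$$\mathbb E\,D_{\rm geo}(\hat f)\le\frac4k\operatorname{tail}_k(G_Q)\operatorname{tail}_k(G_K).$$

> **Algorithm 1: Compression for geometric lags.**
> 1. Choose $S_Q$ by column selection on $G_Q$.
> 2. Choose $S_K$ by column selection on the principal submatrix of $G_K$ outside $S_Q$.
> 3. Let $\alpha_j^2,\beta_j^2$ be the diagonal entries of the two Nyström residuals. Draw $k$ of the remaining indices independently with probabilities proportional to $\alpha_j\beta_j$, and call the resulting set $S_0$. If all these products vanish, take $S_0$ empty.
> 4. Keep the pairs in $S_Q\cup S_K\cup S_0$. Fix $a_j$ on $S_Q\cup S_0$ and $b_j$ on $S_K$. Minimize $D_{\rm geo}$ over the other weights by linear least squares.

**Arbitrary calibration data.** Geometric lags reach beyond the context, so the spectra of $G_Q$ and $G_K$ can decay more slowly than those of $C_Q$ and $C_K$. The next result uses only the positions in the context. It also allows any dependence among the tokens of a sequence.

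**Theorem 2 (Key-query compression on calibration data).** *Let $T$ be even, $k\ge1$, $2\le p<\infty$ and $\kappa_p<\infty$. For every head there is a head on the original frequencies, with at most $97k$ pairs, such that*
$$V_p(\hat f)\le240\sqrt p\;\kappa_p\sqrt{\frac{\operatorname{tail}_k(C_Q)\operatorname{tail}_k(C_K)}{k}} .$$

The proof rests on a squaring lemma (Lemma 1). Roughly, if a rotating vector lies within $\varepsilon$ of an $m$-dimensional shift-invariant space, then on half the window it lies within $O(\varepsilon^2)$ of a fixed $2m$-dimensional space. Here $\varepsilon$ depends on the direction of the vector, so the precise statement involves a matrix $P(z)$. A Sylvester equation then divides each pair between the query side and the key side, so that each part is approximated on the side where it is more accurate.

> **Algorithm 2: Compression on a finite context.**
> 1. Apply column selection to the rotated queries and to the rotated keys.
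> 2. From the two selections, form the matrices $P(z_j)$ and $P'(z_j)$ of Lemma 1.
> 3. Split every $a_jb_j^*$ into query-side and key-side terms by Lemma 2.
> 4. Select at most $48k$ terms on each side and refit the opposite weights by Lemma 3.
> 5. Apply Maurey sampling with $k$ draws to the remainders.

For sub-Gaussian tokens, the guarantee passes through the softmax.

**Corollary 1 (Attention weights).** *Let $T\ge8$ be even, and suppose $\kappa_p\le\kappa p$ for all $p\ge2$. There is a head as in Theorem 2 whose largest logit error $\delta(X)=\max_{s,t}|f(X)_{st}-\hat f(X)_{st}|$ satisfies*
$$\mathbb E\,\delta(X)\le1800\,\kappa\,(\ln T)^{3/2}\sqrt{\operatorname{tail}_k(C_Q)\operatorname{tail}_k(C_K)/k}.$$
*Under any attention mask, each attention weight changes by a factor between $e^{-2\delta(X)}$ and $e^{2\delta(X)}$.*

**Independent tokens.** For the decoupled error, a long flat part of the spectrum can be removed before selection. This gives the rotary counterpart of the SVD guarantee for the value-output module.

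**Theorem 3 (An Eckart–Young bound for rotary heads).** *There is an absolute constant $c_0$ with the following property. For every even $T$, every $k\ge1$ and every head, some head on the original frequencies with at most $194k$ pairs satisfies*
$$D_{\rm unif}(\hat f)\le c_0\sum_{i>k}\lambda_i(C_Q)\,\lambda_i(C_K).$$

If $a_j=b_j$ for all $j$, the logit is a positive semidefinite kernel on token-position pairs with eigenvalues $\lambda_i(C_Q)$. The sum in Theorem 3 is then the least error of any expression $\sum_{i\le k}g_i(x,s)h_i(x',t)$, with arbitrary nonlinear and position-dependent functions $g_i,h_i$. For such heads, insisting on linear weights and the original rotations costs only constant factors.

As an example, suppose both spectra are $O(i^{-\alpha})$. With a budget of $r$ pairs, the squared error is $O(r^{1-2\alpha})$, whatever $n$ and $T$ are. Theorem 2 gives this for $\alpha>1$ and bounded kurtosis. Theorem 3 gives it for the decoupled error when $\alpha>1/2$.

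## 4 Lower Bounds

The first bound shows that Theorem 2 has the right form at $p=2$, up to constant factors in the error and in the number of pairs. In particular, the improvement in Theorem 3 cannot extend to dependent tokens.

**Proposition 1 (Optimality for every spectrum).** *For every $T$ and every nonnegative diagonal matrix $\Lambda\in\mathbb R^{2n\times2n}$, there are a head and a distribution of $X$ with $C_Q=C_K=\Lambda$ and $\kappa_2^2=3$, such that every head with $r$ pairs, on any frequencies, has*
$$V_2(\hat f)^2\ge\frac{\operatorname{tail}_{4r}(\Lambda)^2}{2r+1}.$$

One might hope to replace the two spectra by the singular values of the score matrix, as is possible without RoPE. This fails even at rank one.

**Proposition 2 (Low-rank scores are not enough).** *Let $d=1$ and $x_s=1$ for all $s$. For every $T$ there is a head for which $f(X)$ has rank one, while every head with $r\le\sqrt{T-1}/4$ pairs, on any frequencies, has $\|f(X)-\hat f(X)\|_F^2\ge0.6\,\|f(X)\|_F^2$.*

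## 5 Conclusion

Rotary embedding prevents the SVD factors of an attention head from being folded into its weights. Under the stated conditions, it does not prevent a product-of-residuals error. Refitting keys on one group of pairs and queries on another attains this error with the original frequencies and no change of architecture. The key-query module can therefore be given a residual-spectrum guarantee, like the other two modules of modular decomposition.

## References

- V. M. Adamjan, D. Z. Arov, M. G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR Sbornik* 15, 1971.
- R. Bhatia, C. Davis. More matrix forms of the arithmetic-geometric mean inequality. *SIAM J. Matrix Anal. Appl.* 14, 1993.
- C.-C. Chang et al. Palu: Compressing KV-cache with low-rank projection. arXiv:2407.21118, 2024.
- A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2, 2006.
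- S. Gugercin, A. C. Antoulas, C. Beattie. $\mathcal H_2$ model reduction for large-scale linear dynamical systems. *SIAM J. Matrix Anal. Appl.* 30, 2008.
- V. Guruswami, A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.
- I. S. Iohvidov, M. G. Krein, H. Langer. *Introduction to the Spectral Theory of Operators in Spaces with an Indefinite Metric.* Akademie-Verlag, 1982.
- T. Kailath, A. H. Sayed. Displacement structure: theory and applications. *SIAM Review* 37, 1995.
- M. Kapralov, H. Lawrence, M. Makarov, C. Musco, K. Sheth. Toeplitz low-rank approximation with sublinear query complexity. *SODA*, 2023. arXiv:2211.11328.
- M. Kapralov, C. Musco, K. Sheth. Sublinear time low-rank approximation of Hankel matrices. arXiv:2511.21418, 2025.
- C.-H. Lin et al. MoDeGPT: Modular decomposition for large language model compression. *ICLR*, 2025. arXiv:2408.09632.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
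- D. Sanyal et al. SVD-Attention: Efficiently analyzing attention blocks in transformers. arXiv:2610.34971, 2026.
- W. Scharlau. *Quadratic and Hermitian Forms.* Springer, 1985.
- J. Su et al. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing* 568, 2024.
- I. Tenison et al. RACE: RoPE-aligned attention compression based on query-key activation energies. arXiv:2610.28385, 2026.
- P. Turán. *On a New Method of Analysis and Its Applications.* Wiley, 1984.
- T. Wolf, H. Panzer, B. Lohmann. $\mathcal H_2$ pseudo-optimality in model order reduction by Krylov subspace methods. *European Control Conference*, 2013.
- L. Zhang. SAKI-RoPE: Score-aware low-rank key indexing with RoPE-aware covariance and random-matrix noise analysis. arXiv:2608.03228, 2026.

---

# Supplementary Material

## A Proofs

We restrict to the span of the tokens and whiten, so that $\mathbb E\,x^\top x=I$ for a pooled token. This change of coordinates is absorbed in the weights and preserves all errors, correlations and moment ratios. Then
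$$D(\hat f)\le\mathbb E_\tau\|(M-\hat M)(\tau)\|_F^2. \tag{2}$$

A **wave** is a sequence $w(z,a)(t)=z^ta$, defined for $t\in\mathbb Z$, with $|z|=1$. Let $\mathcal S_L$ be the space of vector sequences on $\{0,\dots,L-1\}$, with norm $\|y\|_L^2=L^{-1}\sum_t\|y(t)\|^2$ and distance $\operatorname{dist}_L$. Summation indices for positions start at zero.

Let $Q,K:\mathbb C^n\to\mathcal S_T$ have columns $w(z_j,a_j)$ and $w(z_j,b_j)$, and write $s_i$ for singular values. The real and imaginary parts of the columns of $Q$ have Gram matrix $C_Q$. Hence
$$\operatorname{tail}_k(Q^*Q)\le\operatorname{tail}_k(C_Q),\qquad s_i(Q)^2\le2\lambda_i(C_Q), \tag{3}$$
and likewise for $K$. For the first inequality, complexify the best real subspace. For the second, $Q$ is the matrix of real and imaginary parts times a matrix of norm $\sqrt2$.

### A.1 Proof of Theorem 1: Geometric Lags

**Nyström residuals.** Put $\zeta_j=\rho z_j$. Then
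$$(G_Q)_{lj}=(1-\rho^2)\frac{a_l^*a_j}{1-\bar\zeta_l\zeta_j}. \tag{4}$$
Take a pivot $i\in S_Q$, skipping it if $a_i=0$. With $u=a_i/\|a_i\|$, define
$$\theta(\zeta)=\frac{\zeta-\zeta_i}{1-\bar\zeta_i\zeta},\qquad\Theta_i(\zeta)=I-uu^*+\theta(\zeta)uu^* .$$
We have the identity
$$\frac{1-\overline{\theta(\zeta_l)}\theta(\zeta_j)}{1-\bar\zeta_l\zeta_j}=\frac{1-|\zeta_i|^2}{(1-\bar\zeta_l\zeta_i)(1-\bar\zeta_i\zeta_j)} .$$
It shows that replacing every $a_j$ by $\Theta_i(\zeta_j)a_j$ in (4) subtracts $(G_Q)_{li}(G_Q)_{ij}/(G_Q)_{ii}$. This is one step of Cholesky elimination.

Repeat over $S_Q$ with the updated vectors, and let $\Theta$ be the product of the factors, later ones on the left. Then $\Theta$ is unitary on the unit circle. The vector $\tilde a_j=\Theta(\zeta_j)a_j$ has squared norm $\alpha_j^2$, the $j$th diagonal entry of the Nyström residual.

The $\zeta_i$ are distinct, so $\det\Theta$ has simple zeros at the pivots and no other zeros in the disc. Also $\Theta(\zeta_i)a_i=0$. Therefore $\Theta^{-1}$ has a simple pole at each pivot, and its residue there has range $\mathbb Ca_i$.

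The matrix (4) formed from the vectors $\bar b_j$ is $\overline{G_K}$. The same construction on $S_K$ gives a function $\Psi$ and vectors $\tilde b_j=\Psi(\zeta_j)\bar b_j$ of norm $\beta_j$.

**Removing a pair.** For $j\notin S_Q\cup S_K$ and $\tau\ge0$, define
$$\Phi_j(\zeta)=\frac{\big(\Theta(\zeta)^{-1}\tilde a_j\big)\big(\Psi(\zeta)^{-1}\tilde b_j\big)^\top}{\zeta-\zeta_j},\qquad R_j(\tau)=\frac{\rho^{-\tau}}{2\pi\mathrm i}\oint_{|\zeta|=1}\zeta^\tau\Phi_j(\zeta)\,d\zeta .$$
All poles in the disc are simple. The residue theorem gives vectors $u_{ij},v_{ij}$ such that
$$R_j(\tau)=z_j^\tau a_jb_j^*+\sum_{i\in S_Q}z_i^\tau a_iv_{ij}^*+\sum_{i\in S_K}z_i^\tau u_{ij}b_i^* . \tag{5}$$

On the circle, $\|\Phi_j(\zeta)\|_F=\alpha_j\beta_j/|\zeta-\zeta_j|$, and the mean of $|\zeta-\zeta_j|^{-2}$ is $1/(1-\rho^2)$. The matrices $\rho^\tau R_j(\tau)$ are Fourier coefficients of $\Phi_j$. Bessel's inequality gives
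$$\mathbb E_\tau\|R_j(\tau)\|_F^2\le\alpha_j^2\beta_j^2 .$$

By (5), $\hat M=M-\sum_jR_j$ is a head of the form required in (i). By (2) and the triangle inequality, its error is at most $\nu^2$, where $\nu=\sum_j\alpha_j\beta_j$. Cauchy–Schwarz proves (i).

**Sampling.** Passing to a principal submatrix does not increase $\operatorname{tail}_k$. The selections in Algorithm 1 therefore give $\nu^2\le4\operatorname{tail}_k(G_Q)\operatorname{tail}_k(G_K)$. Add to $\hat M$ the Maurey estimate of $\sum_jR_j$. The mean error becomes at most $\nu^2/k$. By (5), the resulting head is feasible in step 4 of the algorithm. This proves (ii). ∎

### A.2 The Squaring Lemma and the Decomposition

From now on $T=2\ell$. A **model with $m$ states** is a pair of matrices $A\in\mathbb C^{m\times m}$, $B\in\mathbb C^{d\times m}$. Its **signals** are the sequences $t\mapsto BA^t\xi$. Put
$$W=\frac1\ell\sum_{t<\ell}(BA^t)^*BA^t,\qquad\varphi_z(a)=\min_\xi\ \|a-B\xi\|^2+\ell^2\|W^{1/2}(zI-A)\xi\|^2. \tag{6}$$

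The quantity $\varphi_z(a)$ is the squared distance from $(a,0)$ to a subspace. Let $P(z)$ be the upper left block of the orthogonal projection onto the complement of that subspace. Then
$$\varphi_z(a)=a^*P(z)a,\qquad0\preceq P(z)\preceq I,$$
and $P(z)a=a-B\xi$ for every minimizer $\xi$.

**Lemma 1 (Squaring).** *For every model with $m$ states, there is a subspace $\mathcal F\subseteq\mathcal S_\ell$ of dimension at most $2m$ such that, for all $|z|=1$ and all $a$:*

*(a) $a^*P(z)a\le6\,\|w(z,a)-y\|_T^2$ for every signal $y$ of the model;*

*(b) $\operatorname{dist}_\ell(w(z,a),\mathcal F)\le2\,\|P(z)a\|$.*

*Proof of (a).* Write $y(t)=BA^t\xi_0$ and $e=w(z,a)-y$. Put
$$\xi=\frac1\ell\sum_{h<\ell}z^{-h}A^h\xi_0,\qquad\eta=\ell(zI-A)\xi=z(\xi_0-z^{-\ell}A^\ell\xi_0).$$
Substitution gives
$$a-B\xi=\frac1\ell\sum_{h<\ell}z^{-h}e(h),\qquad BA^t\eta=z\big(z^{-\ell}e(t+\ell)-e(t)\big)\quad(t<\ell). \tag{7}$$
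With this $\xi$, the two terms in (6) are at most $2\|e\|_T^2$ and $4\|e\|_T^2$.

*Proof of (b).* Let $W^{\dagger/2}$ be the square root of the pseudoinverse of $W$. On sequences of length $\ell$ in $\mathbb C^m$, define
$$(\mathcal Vg)(t)=\frac1\ell\sum_{s<t}BA^{t-1-s}W^{\dagger/2}g(s).$$
For fixed $s$, the sequence $t\mapsto\mathbf 1_{t>s}BA^{t-1-s}W^{\dagger/2}g(s)$ has norm at most $\|g(s)\|$ in $\mathcal S_\ell$, by the definition of $W$. Thus $\|\mathcal Vg\|_\ell\le\ell^{-1}\sum_s\|g(s)\|\le\|g\|_\ell$.

For $\chi\in\mathbb C^m$, let $g_\chi(s)=W^{\dagger/2}(A^*)^{\ell-1-s}\chi$. Let $\mathcal F$ be spanned by the signals of the model and the sequences $\mathcal Vg_\chi$. It has dimension at most $2m$ and does not depend on $z$ or $a$.

Now let $\xi$ minimize (6), and put
$$v=a-B\xi=P(z)a,\qquad\eta=\ell(zI-A)\xi,\qquad\psi=W\eta .$$
The definition of $\eta$ and the normal equations read
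$$z\xi=A\xi+\eta/\ell,\qquad\bar z\psi=A^*\psi+B^*v/\ell .$$
Iterating the first forward and the second backward gives, for $s,t<\ell$,
$$z^t\xi=A^t\xi+\frac1\ell\sum_{s<t}A^{t-1-s}z^s\eta, \tag{8}$$
$$z^s\psi=(A^*)^{\ell-1-s}z^{\ell-1}\psi+\frac1\ell\sum_{s<t<\ell}(A^*)^{t-1-s}B^*z^tv. \tag{9}$$

Let $g(s)=W^{\dagger/2}z^s\psi$ and $\chi=z^{\ell-1}\psi$. Equation (9) gives
$$g=g_\chi+\mathcal V^*w(z,v).$$
For $h<\ell$ we have $\ker W\subseteq\ker BA^h$, so $BA^hW^\dagger\psi=BA^h\eta$. Equation (8) therefore gives
$$z^ta=z^tv+BA^t\xi+(\mathcal Vg)(t).$$
It follows that $w(z,a)-(I+\mathcal V\mathcal V^*)w(z,v)$ lies in $\mathcal F$. Since $\|\mathcal V\|\le1$, the distance is at most $2\|v\|$. ∎

The next lemma is a rank-one form of the matrix arithmetic-geometric mean inequality (compare Bhatia and Davis, 1993).

**Lemma 2 (Splitting).** *For positive semidefinite $P,P'$ and vectors $a,b$, there are finite sums with $ab^*=\sum_lu_lv_l^*+\sum_lu_l'v_l'^*$ such that*
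$$\sum_l\|Pu_l\|\,\|v_l\|\quad\text{and}\quad\sum_l\|u_l'\|\,\|P'v_l'\|$$
*are both at most $\frac12\sqrt{(a^*Pa)(b^*P'b)}$.*

*Proof.* Let $a_0,b_0$ be the components of $a,b$ in $\ker P,\ker P'$. Put $a_0b^*$ in the first sum and $(a-a_0)b_0^*$ in the second. These terms cost nothing, so we may work on the ranges and assume that $P,P'$ are invertible.

With $H=P^{-1}$ and $H'=P'^{-1}$, let
$$Y=\int_0^\infty e^{-tH}ab^*e^{-tH'}\,dt .$$
Then $HY+YH'=ab^*$. Since $\int_0^\infty\|e^{-tH}a\|^2dt=\frac12a^*Pa$, Cauchy–Schwarz bounds the nuclear norm of $Y$ by $\frac12\sqrt{(a^*Pa)(b^*P'b)}$. Insert a singular value decomposition of $Y$ into $HY$ and into $YH'$. ∎

**Lemma 3 (Selection on all lags).** *Fix a model with at most $m$ states and finitely many waves $w_l=w(z_l,u_l)$. There are at most $24m$ of these waves, with span $\mathcal G$, and sequences $e_l\in w_l+\mathcal G$, such that*
$$\sum_l\|e_l\|_{3T}^2\le8\sum_l\|P(z_l)u_l\|^2 .$$
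*Moreover, the averages*
$$\tilde e_l(\tau)=\frac1T\sum_{h=T}^{2T-1}z_l^{-h}e_l(\tau+h) \tag{10}$$
*lie in $w_l+\mathcal G$, and $\|\tilde e_l(\tau)\|\le\sqrt3\,\|e_l\|_{3T}$ for $|\tau|<T$.*

*Proof.* Cut the window of length $3T$ into six blocks of length $\ell$. On each block, a wave is a unimodular multiple of its first block. By Lemma 1(b), $w_l$ is within $2\|P(z_l)u_l\|$ of the direct sum of six copies of $\mathcal F$, which has dimension at most $12m$. Column selection in $\mathcal S_{3T}$ gives the first claim.

The average (10) fixes $w_l$. It preserves $\mathcal G$, because a span of waves is shift invariant. For $|\tau|<T$, all arguments $\tau+h$ lie in $[0,3T)$, and Cauchy–Schwarz gives the last claim. ∎

**Lemma 4 (Decomposition).** *Take a query model and a key model, each with at most $m$ states, with matrices $P(z)$ and $P'(z)$. Put*
$$\alpha^2=\sum_ja_j^*P(z_j)a_j,\qquad\beta^2=\sum_jb_j^*P'(z_j)b_j .$$
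*There is a finite decomposition $M=M_0+\sum_lR_l$ such that:*

*(a) each $R_l(\tau)$ has rank at most one, and $\sum_l\max_{|\tau|<T}\|R_l(\tau)\|_F\le7\alpha\beta$;*

*(b) $M_0$ plus any linear combination of $q$ of the $R_l$ is a head on the original frequencies with at most $48m+q$ pairs.*

*Proof.* Apply Lemma 2 to each pair. This gives $M=M^Q+M^K$, where $M^Q(\tau)=\sum_lz_l^\tau u_lv_l^*$ and every $z_l$ is an original frequency. Discard terms with $v_l=0$. By Cauchy–Schwarz,
$$\gamma:=\sum_l\|P(z_l)u_l\|\,\|v_l\|\le\alpha\beta/2 .$$

Suppose $\gamma>0$. Rescale each term, keeping $u_lv_l^*$ fixed, so that $\|P(z_l)u_l\|=\|v_l\|$ whenever $P(z_l)u_l\ne0$. In the other terms, make $v_l$ small. We can thus arrange
$$\sum_l\|P(z_l)u_l\|^2=\gamma,\qquad\sum_l\|v_l\|^2\le2\gamma .$$
Apply Lemma 3 and put $R_l(\tau)=\tilde e_l(\tau)v_l^*$. Then
$$\sum_l\max_{|\tau|<T}\|R_l(\tau)\|_F\le\sqrt3\sqrt{8\gamma\cdot2\gamma}\le2\sqrt3\,\alpha\beta .$$
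If $\gamma=0$, Lemma 3 makes the left side zero without rescaling.

Both $M^Q-\sum_lR_l$ and each $R_l(\tau)-z_l^\tau u_lv_l^*$ have the form $\sum_iz_i^\tau u_ic_i^*$. Here $i$ ranges over the same set of at most $24m$ selected waves. Linear combinations of such expressions change only the key weights $c_i$. So each $R_l$ adds at most one pair to these $24m$.

Treat $M^K$ by applying the same argument to $M^K(-\tau)^*=\sum_lz_l^\tau v_l'u_l'^*$ with the key model. Since $4\sqrt3<7$, both claims follow. ∎

### A.3 Proof of Theorem 2 and Corollary 1: Calibration Data

Select at most $2k$ columns of $Q$. They span the signals of the model $A=\operatorname{diag}(z_i)$, $B=[a_i]$, with $i$ ranging over the selection. By (3), column selection and Lemma 1(a),
$$\alpha^2\le12\operatorname{tail}_k(C_Q).$$
Do the same for $K$. Lemma 4 with $m=2k$ gives a decomposition with
$$\nu_l=\max_{|\tau|<T}\|R_l(\tau)\|_F,\qquad\nu=\sum_l\nu_l\le84\sqrt{\operatorname{tail}_k(C_Q)\operatorname{tail}_k(C_K)} .$$

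Fix $l$ and a lag $\tau$, and write $R_l(\tau)=uv^*$. Splitting $u$ into real and imaginary parts shows that $(\mathbb E|xu|^{2p})^{1/p}\le\kappa_p\|u\|^2$, and likewise for $v$. By Cauchy–Schwarz,
$$\sum_{s-t=\tau}\mathbb E\,|x_su|^p|x_tv|^p\le\Big(\sum_s\mathbb E|x_su|^{2p}\Big)^{1/2}\Big(\sum_t\mathbb E|x_tv|^{2p}\Big)^{1/2}\le T\kappa_p^p\nu_l^p .$$
No independence is used here. There are fewer than $2T$ lags, so the logits produced by $R_l$ have norm at most $2^{1/p}\kappa_p\nu_l$ in the $L^p$ space defining $V_p$.

Replace $\sum_lR_l$ by its Maurey estimate with $k$ draws. By Lemma 4(b), the result has at most $97k$ pairs. Its mean error is at most $2\sqrt2\sqrt p\,\kappa_p\nu/\sqrt k$. Since $2\sqrt2\cdot84<240$, some outcome satisfies Theorem 2.

For the corollary, take $p=\ln T$. Then $\mathbb E\,\delta(X)\le T^{2/p}V_p=e^2V_p$, and $240e^2<1800$. The numerator and the denominator of each softmax weight change by factors in $[e^{-\delta},e^{\delta}]$. ∎

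### A.4 Proof of Theorem 3: Independent Tokens

We first need a model that is accurate in operator norm. The argument follows the classical theory of indefinite Toeplitz forms (see Iohvidov et al., 1982).

**Lemma 5.** *For every $m\ge1$, there is a model with at most $m$ states whose signal space $\mathcal U\subseteq\mathcal S_T$ satisfies $\|(I-\Pi_{\mathcal U})Q\|\le2s_{m+1}(Q)$, where $\Pi_{\mathcal U}$ is the orthogonal projection.*

*Proof.* If $s_{m+1}(Q)=0$, use a set of columns that is a basis of the range. Otherwise choose $\sigma\in(s_{m+1}(Q),2s_{m+1}(Q)]$ that is not a singular value of $Q$. The Hermitian form
$$[y,y']=\sigma^2\langle y,y'\rangle-\langle Q^*y,Q^*y'\rangle$$
on $\mathcal S_T$ is nondegenerate and has at most $m$ negative squares.

The right shift maps $\{y:y(T-1)=0\}$ bijectively onto $\{y:y(0)=0\}$. It preserves the form, because it multiplies $(Q^*y)_j$ by $\bar z_j$. Witt's theorem states that a form-preserving bijection between subspaces of a nondegenerate Hermitian space extends to the whole space (Scharlau, 1985). Let $U$ be such an extension.

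There is a $U$-invariant subspace $\mathcal L$ on which the form is nonnegative, with dimension equal to the number of positive squares. This finite-dimensional case of Pontryagin's theorem follows by induction. Take an eigenvector $v$ of $U$, and let $v^{[\perp]}$ be its complement for the form, which is invariant.

- If $[v,v]\ne0$, apply induction on $v^{[\perp]}$, and adjoin $v$ when $[v,v]>0$.
- If $[v,v]=0$, apply induction on $v^{[\perp]}/\mathbb Cv$, which has one fewer square of each sign, and take the preimage.

Let $\mathcal U$ be the ordinary orthogonal complement of $\mathcal L$. Then $\dim\mathcal U\le m$. Since $\|Q^*y\|\le\sigma\|y\|_T$ on $\mathcal L$, we have $\|(I-\Pi_{\mathcal U})Q\|\le\sigma$.

The space $\mathcal U$ is invariant under the ordinary adjoint $U^*$, and $(U^*y)(t)=y(t+1)$ for $t<T-1$. With $A=U^*|_{\mathcal U}$ and $By=y(0)$, every $y\in\mathcal U$ therefore satisfies $y(t)=BA^ty$. ∎

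**Lemma 6 (Removing the flat part).** *Let $\sigma=2s_{m+1}(Q)$. There are a model with at most $m$ states and a splitting $a_j=a_j'+a_j''$ such that*
$$\sum_ja_j'^*P(z_j)a_j'\le8m\sigma^2,\qquad\|Q''\|^2\le3\sigma^2,$$
*where $Q''$ has columns $w(z_j,a_j'')$.*

*Proof.* Use the model of Lemma 5. Let $E=(I-\Pi_{\mathcal U})Q$ and $Z=\operatorname{diag}(z_j)$. For column $j$, form $\xi_j$ and $\eta_j$ as in the proof of Lemma 1(a), with $e$ the $j$th column of $E$. Put $a_j'=B\xi_j$.

Let $N:\mathbb C^n\to\mathcal S_\ell$ have columns $(BA^t\eta_j)_{t<\ell}$. Its rank is at most $m$. By (7), it is the difference of two half-window restrictions of $E$, each multiplied on the right by a diagonal unitary. Each has norm at most $\sqrt2\sigma$, so $\|N\|^2\le8\sigma^2$. Choosing $\xi=\xi_j$ in (6) gives
$$\sum_j\varphi_{z_j}(a_j')\le\|N\|_F^2\le8m\sigma^2 .$$

Again by (7), $(Q''c)(t)=\ell^{-1}\sum_{h<\ell}(EZ^{t-h}c)(h)$. Hence
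$$\|Q''c\|_T^2\le\frac1{T\ell}\sum_{t<T}\sum_{h<\ell}\|(EZ^{t-h}c)(h)\|^2\le3\sigma^2\|c\|^2 .$$
The last step holds because $t-h$ takes fewer than $3\ell$ values, and each value contributes at most $T\sigma^2\|c\|^2$ to the double sum. ∎

*Proof of Theorem 3.* Put $m=2k$, $\sigma=2s_{m+1}(Q)$ and $\sigma'=2s_{m+1}(K)$. Split queries and keys by Lemma 6, so that
$$QK^*=Q'K'^*+Q'K''^*+Q''K'^*+Q''K''^* .$$
Each term is a head. We measure heads in the Hilbert norm
$$\|QK^*\|_F^2=T^{-2}\sum_{s,t}\|M(s-t)\|_F^2,$$
which controls $D_{\rm unif}$ by (2).

**First term.** Apply Lemma 4, with $\alpha\beta\le8m\sigma\sigma'$, and Maurey sampling with $m$ draws. This gives a head with at most $49m$ pairs and error at most $56\sqrt m\,\sigma\sigma'$.

**Second and third terms.** Apply Lemma 3 to the waves $w(z_j,a_j')$. Since $P(z)^2\preceq P(z)$, we get $\sum_j\|e_j\|_{3T}^2\le64m\sigma^2$. The second term differs from a head with at most $24m$ pairs by
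$$\Delta(\tau)=\sum_j\tilde e_j(\tau)b_j''^*=\frac1T\sum_{h=T}^{2T-1}\sum_je_j(\tau+h)\,(z_j^hb_j'')^* .$$
Each lag occurs at most $T$ times. By Cauchy–Schwarz,
$$\frac1{T^2}\sum_{s,t}\|\Delta(s-t)\|_F^2\le\frac1{T^2}\sum_{u<3T}\sum_{h=T}^{2T-1}\Big\|\sum_je_j(u)(z_j^hb_j'')^*\Big\|_F^2\le3\,\|K''\|^2\sum_j\|e_j\|_{3T}^2 .$$
The last step uses $\|FG\|_F\le\|F\|_F\|G\|$, and the fact that shifting the window multiplies the columns of $K''$ by unimodular scalars. The error is thus at most $24\sqrt m\,\sigma\sigma'$. The third term is symmetric.

**Fourth term.** We discard it. Its operator norm is at most $3\sigma\sigma'$.

Adding the three approximants gives a head $\hat Q\hat K^*$ with at most $97m=194k$ pairs. It satisfies
$$QK^*-\hat Q\hat K^*=Q''K''^*+F,\qquad\|F\|_F\le104\sqrt m\,\sigma\sigma' .$$

Let $L$ be the best rank-$m$ approximation of $QK^*$. Let $\Pi$ project onto the range of $L-\hat Q\hat K^*$, which has dimension at most $98m$. Then
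$$\|\Pi(QK^*-\hat Q\hat K^*)\|_F\le(3\sqrt{98}+104)\sqrt m\,\sigma\sigma'\le134\sqrt m\,\sigma\sigma',$$
while $(I-\Pi)(QK^*-\hat Q\hat K^*)=(I-\Pi)(QK^*-L)$. Therefore
$$D_{\rm unif}(\hat f)\le\sum_{i>2k}s_i(QK^*)^2+134^2\cdot2k\,\sigma^2\sigma'^2 .$$

Put $S=\sum_{i>k}s_i(Q)^2s_i(K)^2$. The inequalities $s_{2i}(QK^*)\le s_{2i-1}(QK^*)\le s_i(Q)s_i(K)$ bound the first sum by $2S$. Monotonicity of singular values gives $k\sigma^2\sigma'^2\le16S$. Finally, (3) gives $S\le4\sum_{i>k}\lambda_i(C_Q)\lambda_i(C_K)$. ∎

### A.5 Proofs of Propositions 1 and 2: Lower Bounds

*Proof of Proposition 1.* Take $d=2n$, all $z_j=1$, and real query and key matrices equal to $\Lambda^{1/2}$. Let all rows of $X$ equal one standard Gaussian vector $x$. Then $C_Q=C_K=\Lambda$, $\kappa_2^2=3$, and every logit is $x\Lambda x^\top$.

At fixed positions, a head with $r$ pairs computes $xYx^\top$ for a real symmetric $Y$ of rank at most $4r$. With $\Delta=\Lambda-Y$, its mean squared error is $(\operatorname{tr}\Delta)^2+2\|\Delta\|_F^2$. Let $\Pi$ project onto the range of $Y$. Then
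$$\operatorname{tail}_{4r}(\Lambda)\le\operatorname{tr}\big((I-\Pi)\Lambda\big)=\operatorname{tr}\Delta-\operatorname{tr}(\Pi\Delta)\le|\operatorname{tr}\Delta|+\sqrt{4r}\,\|\Delta\|_F .$$
By Cauchy–Schwarz, the square of the right side is at most $2r+1$ times the mean squared error. Average over positions. ∎

*Proof of Proposition 2.* Let $z_j$ range over the $2T$th roots of unity, with $a_j=z_j^{-(T-1)}/(2T)$ and $b_j=1$. For $|\tau|<T$, $M(\tau)$ is the indicator of $\tau=T-1$. So $f(X)$ has one nonzero entry, equal to one.

A head with $r\ge1$ pairs computes $g(s-t)$, where $g(\tau)=\sum_{l=1}^{2r}c_l\omega_l^\tau$ and $|\omega_l|=1$. We use a lemma of Halász (see Turán, 1984): for each $q\ge1$, there is a polynomial $H$ of degree at most $q$ with $H(0)=1$, $H(1)=0$ and $|H|\le e^{2/q}$ on the unit circle.

Take $q=16r$ and write
$$\prod_{l=1}^{2r}H(\omega_l\zeta)=\sum_t\pi_t\zeta^t .$$
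This polynomial has degree at most $32r^2\le2T-2$ and constant term one. By Parseval, $\sum_t|\pi_t|^2\le e^{1/2}$. It vanishes at each $\omega_l^{-1}$, so $\sum_t\pi_tg(T-1-t)=0$. Hence
$$1=\sum_t\pi_t\,(M-g)(T-1-t)\le e^{1/4}\Big(\sum_{|\tau|<T}|M(\tau)-g(\tau)|^2\Big)^{1/2}.$$
Every lag occurs in the score matrix, and $e^{-1/2}>0.6$. ∎

## B Grouped-Query Attention

Suppose several query heads share one key head. Stack their query weights for pair $j$ into one vector $a_j$. None of the constructions requires $a_j$ and $b_j$ to have the same dimension, and each returns a single key matrix. The compressed group therefore still shares its key cache.

Stacking adds the query Gram matrices and the squared errors of the heads. The moment estimate in Appendix A.3 also adds over heads when $p=2$. Hence Theorems 1 and 3, and Theorem 2 at $p=2$, hold for the total squared error of the group, with $G_Q$ or $C_Q$ replaced by its sum over the query heads.

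## C Limitations

**Constants.** A typical head has 64 pairs, so Theorems 2 and 3 describe scaling and give no saving at that size. Theorem 1(i) applies at any budget. We have not tested the algorithms on trained models.

**Numerical behavior.** We do not bound the size of the refitted weights. They may be large when frequencies nearly coincide, and all statements assume exact arithmetic.

**Scope.** The guarantees concern one module and one-dimensional positions. Theorem 2 weakens when the tokens have large kurtosis. Whether Theorems 2 and 3 hold without repeated frequencies remains open.
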